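\documentclass[conference, 10pt, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{{\LARGE A Short Proof of Constant Competitiveness for Online Assortment\\ under Bertrand Competition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a platform that displays subsets of $n$ sellers, each with a limited inventory, to an unknown number of homogeneous buyers. Buyers follow the multinomial logit model, and prices are the equilibrium of a Bertrand game among the displayed sellers. Etesami proved that a hybrid algorithm with threshold $\lambda=0.63$ earns in expectation at least a $0.057$ fraction of a linear programming benchmark. We give a short, self-contained proof of this theorem with the same model, algorithm, and benchmark. The proof uses one inequality about a single buyer twice, and gives the ratio $(1-\lambda)/2$ for every $\lambda\in[\frac12,1)$, which is $0.185$ at $\lambda=0.63$. A separate argument shows that for these thresholds the worst-case ratio of the algorithm is exactly $1-\lambda$.
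\end{abstract}

\section{Introduction}
Many online platforms decide which sellers a customer sees but leave the prices to the sellers. Such a platform faces a trade-off. A long list makes a sale more likely, while a short list softens competition and raises prices. When inventories are limited, the right balance depends on how many customers are still to come, which the platform may not know.

Etesami \cite{etesami} studied this problem for homogeneous buyers with multinomial logit (MNL) demands and Bertrand prices. His algorithm displays the high-quality items one at a time, and then displays all remaining items together. The main theorem of that paper \cite[Theorem 2]{etesami} states that the algorithm is $0.057$-competitive against a linear programming (LP) benchmark.

In this paper, we give a simpler proof of that theorem. The idea is to value each unit of an item at its \emph{solo price}, the price it would have if displayed alone. These values do not depend on the assortment, and they can only overstate the benchmark. In every round, the algorithm's expected revenue is a constant fraction of the value that any assortment could extract from the items still in stock. This one fact accounts both for the items that the algorithm sells out and for those that it does not.

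\subsection{Related Work}
The single-buyer model is due to Zheng and Srikant \cite{zheng}. The dynamic model, the algorithm, and the distinction between heavy and light items are from \cite{etesami}, which also bounds the prices of heavy items by their solo prices and those of light items by a constant. The proof in \cite{etesami} is the only earlier one that we know. It analyzes the two phases separately. For the second phase, it imports a guarantee for the greedy algorithm from \cite{golrezaei} and connects it to the benchmark through two auxiliary LPs and a mass-redistribution procedure. For the first phase, it conditions on sell-out times in an extended sample space and applies Markov's inequality twice. The constant then comes from a min--max problem that is solved in part numerically. Our proof needs none of these steps.

Splitting a benchmark according to which items the algorithm exhausts is not our idea. It is the standard way to analyze greedy algorithms for online matching and allocation; see \cite{mehta}. Related factor-two guarantees for myopic policies appear in \cite{chan} for stochastic depletion problems and in \cite{golrezaei,gong} for online assortment with fixed prices. What we add is Lemma \ref{lem:round}, which lets this argument handle set-dependent prices and both phases at once. We prove everything that we use.

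\subsection{Contributions and Organization}
Section \ref{sec:model} recalls the model. Section \ref{sec:prelim} gives the benchmark and one property of the equilibrium demands. In Section \ref{sec:main}, we prove that for homogeneous buyers and any threshold $\lambda\in[\frac12,1)$, the algorithm is $\frac{1-\lambda}{2}$-competitive. The whole proof consists of Lemma \ref{lem:sub}, Lemma \ref{lem:round}, and the short proof of Theorem \ref{thm:main}. Section \ref{sec:conc} concludes. Appendix I, which is not needed for the main theorem, shows that the exact ratio is $1-\lambda$. We do not revisit the results of \cite{etesami} on heterogeneous buyers or market segmentation.

\section{Problem Formulation}\label{sec:model}
There are $n$ sellers. Seller $i\in[n]$ holds $c_i\in\mathbb{Z}_+$ units of item $i$, whose quality is $\theta_i\in\mathbb{R}$. The index $0$ stands for making no purchase.

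\subsection{Equilibrium Prices, Demands, and Revenues}
Suppose that an assortment $S\subseteq[n]$ is displayed at prices $p_i(S)$, $i\in S$. The buyer chooses option $i$ with the MNL probability $q_i(S)$, where
\begin{align}\label{eq:mnl}
q_i(S)=q_0(S)\,e^{\theta_i-p_i(S)}\quad (i\in S),\qquad q_0(S)+\sum_{i\in S}q_i(S)=1,
\end{align}
and $q_i(S)=0$ for $i\in[n]\setminus S$. Each displayed seller maximizes its expected revenue from this buyer. As in \cite{zheng,etesami}, prices are the unique pure Nash equilibrium of this game, which is characterized by
\begin{align}\label{eq:price}
p_i(S)=\frac{1}{1-q_i(S)}\qquad (i\in S).
\end{align}
Together, \eqref{eq:mnl} and \eqref{eq:price} give
\begin{align}\label{eq:phi}
\varphi\big(q_i(S)\big)=q_0(S)\,e^{\theta_i}\qquad (i\in S),
\end{align}
where $\varphi(u)=ue^{1/(1-u)}$ is strictly increasing on $[0,1)$.\footnote{The characterization holds for all real qualities. The derivative of $\ln(p_iq_i)$ in $p_i$ is $1/p_i-(1-q_i)$, which decreases strictly from $+\infty$ to $-1$, so the equilibria are the solutions of \eqref{eq:mnl} and \eqref{eq:price}. By \eqref{eq:phi}, these correspond to the roots $x=q_0(S)$ of $x+\sum_{i\in S}\varphi^{-1}(xe^{\theta_i})=1$, and there is exactly one root.} The expected revenue of the assortment is $R(S)=\sum_{i\in S}p_i(S)q_i(S)$.

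\subsection{The Platform's Online Problem}
Buyers arrive in rounds $t=1,\ldots,m$. Let $A_t$ be the set of items in stock at the start of round $t$, and let $A_{m+1}$ be the set in stock at the end. In round $t$, the platform displays some $S_t\subseteq A_t$. Given the past, the buyer chooses $i$ with probability $q_i(S_t)$. The expected revenue of the platform's algorithm is therefore
\begin{align}\nonumber
\mathbb{E}[R({\rm Alg})]=\sum_{t=1}^m\mathbb{E}[R(S_t)].
\end{align}
An \emph{online} algorithm knows the qualities and sees $A_t$, but knows neither $m$ nor the inventories. A \emph{clairvoyant} algorithm knows these as well, though not the buyers' future choices. An online algorithm is \emph{$\alpha$-competitive} if, on every instance, its expected revenue is at least $\alpha$ times that of every clairvoyant algorithm.

\section{Preliminary Results}\label{sec:prelim}
The benchmark of \cite{etesami} is
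\begin{align}\label{eq:lp}
{\rm OPT}=\max\Big\{\sum_{t=1}^m\sum_S R(S)y^t(S)\ :\ \sum_{t=1}^m\sum_S q_i(S)y^t(S)\le c_i\ \ \forall i\in[n]\Big\},
\end{align}
where each $y^t$ ranges over the probability distributions on subsets of $[n]$. For any clairvoyant algorithm, $y^t(S)=\mathbb{P}(S_t=S)$ is feasible, because the $i$th constraint counts the expected sales of item $i$. Its objective value is that algorithm's expected revenue. It thus suffices to compete with ${\rm OPT}$.

\subsection{Substitutability and Heavy Items}
The total demand for a set of items is largest when exactly that set is displayed.

\begin{lemma}\label{lem:sub}
For all $A,S\subseteq[n]$, we have $\sum_{i\in A}q_i(S)\le\sum_{i\in A}q_i(A)$.
\end{lemma}
\begin{proof}
If $q_0(S)\le q_0(A)$, the inequality holds term by term, by \eqref{eq:phi}. Otherwise, its left side is at most $1-q_0(S)<1-q_0(A)$, and $1-q_0(A)$ is its right side.
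\end{proof}

\begin{definition}
The \emph{solo price} of item $i$ is $\pi_i=p_i(\{i\})=1/(1-q_i(\{i\}))$. Given $\lambda\in[\frac12,1)$, item $i$ is \emph{heavy} if $q_i(\{i\})\ge\lambda$, and \emph{light} otherwise. Equivalently, $i$ is light if $(1-\lambda)\pi_i<1$.
\end{definition}

For $S=\{i\}$, equation \eqref{eq:phi} reads $\varphi(u)/(1-u)=e^{\theta_i}$ with $u=q_i(\{i\})$. Hence a higher quality means a higher solo price. Also, Lemma \ref{lem:sub} with $A=\{i\}$ gives $q_i(S)\le q_i(\{i\})$, so by \eqref{eq:price},
\begin{align}\label{eq:solo}
1\le p_i(S)\le\pi_i\qquad(i\in S).
\end{align}

\section{A Short Analysis of the Hybrid Algorithm}\label{sec:main}
We restate the algorithm of \cite{etesami} as a rule for one round.

\begin{algorithm}[h]
\caption{The hybrid algorithm of \cite{etesami}, with threshold $\lambda$}\label{alg}
{\bf Phase 1:} If $A_t$ contains a heavy item, display $S_t=\{j\}$, where $j$ has the highest quality in $A_t$.

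\noindent
{\bf Phase 2:} Otherwise, display $S_t=A_t$.
\end{algorithm}

The next lemma is the only step of the proof that refers to the phases.

\begin{lemma}\label{lem:round}
Let $\lambda\in[\frac12,1)$. In every round $t$ of Algorithm \ref{alg}, and for every $S\subseteq[n]$,
\begin{align}\nonumber
(1-\lambda)\sum_{i\in A_t}\pi_i\,q_i(S)\le R(S_t).
\end{align}
\end{lemma}
\begin{proof}
In Phase 1, the displayed item $j$ is heavy and has the highest solo price in $A_t$. Since demands sum to at most one, the left side is at most
\begin{align}\nonumber
(1-\lambda)\pi_j\le\lambda\pi_j\le q_j(\{j\})\,\pi_j=R(S_t).
\end{align}
In Phase 2, $(1-\lambda)\pi_i<1$ for all $i\in A_t$. By Lemma \ref{lem:sub}, and since prices are at least one, the left side is at most
\begin{align}\nonumber
\sum_{i\in A_t}q_i(S)\le\sum_{i\in A_t}q_i(A_t)\le R(A_t)=R(S_t).
\end{align}
\end{proof}

We can now prove the main theorem.

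\begin{theorem}\label{thm:main}
Let $\lambda\in[\frac12,1)$. On every instance with homogeneous buyers, Algorithm \ref{alg} satisfies
\begin{align}\nonumber
\mathbb{E}[R({\rm Alg})]\ge\frac{1-\lambda}{2}\,{\rm OPT}.
\end{align}
In particular, for $\lambda=0.63$ the ratio is at least $0.185>0.057$, which proves \cite[Theorem 2]{etesami}.
\end{theorem}
\begin{proof}
Let $y$ be optimal in \eqref{eq:lp}, and let $x_i=\sum_t\sum_Sq_i(S)y^t(S)\le c_i$ be the amount of item $i$ that it sells. By \eqref{eq:solo}, ${\rm OPT}\le\sum_i\pi_ix_i$. Let $N_i$ be the number of units of item $i$ that the algorithm sells, so that $\mathbb{E}[N_i]=\sum_t\mathbb{E}[\boldsymbol{1}\{i\in A_t\}\,q_i(S_t)]$. On every sample path,
\begin{align}\label{eq:split}
x_i\le N_i+\sum_{t=1}^m\boldsymbol{1}\{i\in A_t\}\sum_Sq_i(S)y^t(S).
\end{align}
Indeed, either item $i$ is out of stock at the end and $N_i=c_i\ge x_i$, or it is in stock throughout and the second term equals $x_i$. Multiplying \eqref{eq:split} by $\pi_i$, summing over $i$, and taking expectations, we get
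\begin{align}\nonumber
{\rm OPT}\le\sum_{t=1}^m\mathbb{E}\Big[\sum_{i\in A_t}\pi_iq_i(S_t)+\sum_Sy^t(S)\sum_{i\in A_t}\pi_iq_i(S)\Big]\le\frac{2}{1-\lambda}\sum_{t=1}^m\mathbb{E}[R(S_t)],
\end{align}
where the last inequality applies Lemma \ref{lem:round} to each of the two terms.
\end{proof}

Finally, we note that the factor of two, which comes from adding the two terms in \eqref{eq:split}, is the only slack in the constant. Removing it takes a longer argument, given in Appendix I.

\begin{theorem}\label{thm:exact}
Let $\lambda\in[\frac12,1)$. For Algorithm \ref{alg}, the infimum of $\mathbb{E}[R({\rm Alg})]/{\rm OPT}$ over all instances with homogeneous buyers and ${\rm OPT}>0$ is exactly $1-\lambda$.\footnote{Appendix II of \cite{etesami} reports simulated ratios between $0.2$ and $0.37$ as $\lambda$ ranges over $[0.5,0.9]$. For $\lambda<0.63$, such values lie below the bound proved here. We have not reproduced those simulations and cannot account for the difference.}
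\end{theorem}

\section{Conclusions}\label{sec:conc}
For homogeneous MNL buyers and Bertrand prices, we showed that the hybrid algorithm is constant competitive by valuing items at their solo prices and applying a single one-round inequality. We also found its exact ratio for thresholds in $[\frac12,1)$. The best of these thresholds is $\lambda=\frac12$, with ratio $\frac12$. It would be interesting to know whether another online algorithm, with the same information, can guarantee more than half of ${\rm OPT}$.

\section{Appendix I: The Exact Ratio}
{\bf Proof of Theorem \ref{thm:exact}:} We assign a value $z$ to each round and charge a sale only for the excess of its solo price over $z$. This decomposition is familiar from threshold proofs of prophet inequalities \cite{samuel}. Subtracting a threshold from the prices, as in Step 1, is also standard for MNL models \cite{rus}.

Put $K=1/(1-\lambda)\ge2$ and $\pi_0=0$. If $A\subseteq[n]$ contains a heavy item, let $z(A)=\max_{i\in A}\pi_i\ge K$. Otherwise, let
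\begin{align}\nonumber
P=\min\{K,1/q_0(A)\},\qquad b=Pq_0(A)=\min\{Kq_0(A),1\},\qquad z(A)=P-b=P\sum_{i\in A}q_i(A)<K.
\end{align}
If $A'\subseteq A$, then Lemma \ref{lem:sub} with $S=A'$ gives $q_0(A')\ge q_0(A)$. It follows that $z(A')\le z(A)$. Taking $A'=\{i\}$ also gives $\pi_i=1/q_0(\{i\})\le1/q_0(A)$. So if $A$ has no heavy item, then $\pi_i\le P$ for all $i\in A$.

\smallskip
{\bf Step 1:} \emph{For all $A,S\subseteq[n]$, with $z=z(A)$,}
\begin{align}\label{eq:dual}
R(S)\le z+\sum_{i\in[n]\setminus A}(\pi_i-z)^+q_i(S).
\end{align}
We have $R(S)=z-zq_0(S)+\sum_{i\in S}(p_i(S)-z)q_i(S)$. By \eqref{eq:solo}, it suffices to show that
\begin{align}\nonumber
\sum_{i\in A\cap S}(p_i(S)-z)\frac{q_i(S)}{q_0(S)}\le z.
\end{align}
If $A$ contains a heavy item, no term is positive. Otherwise, for $i\in A\cap S$, both $p_i(S)$ and $p_i(A)$ are at most $\pi_i\le P\le z+1$. The function $(u-z)e^{-u}$ is increasing for $u\le z+1$, so by \eqref{eq:mnl} the $i$th term is
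\begin{align}\nonumber
(p_i(S)-z)e^{\theta_i-p_i(S)}\le b\,e^{\theta_i-P}\le b\,e^{\theta_i-p_i(A)}=Pq_i(A).
\end{align}
These bounds sum to at most $z$.

\smallskip
{\bf Step 2:} \emph{Let $\eta_t$ be the choice of buyer $t$. On every sample path, ${\rm OPT}\le\sum_t\max\{z(A_t),\pi_{\eta_t}\}$.}

Take $A=A_{m+1}$ and $z=z(A)$. Multiply \eqref{eq:dual} by an optimal $y^t(S)$ and sum over $t$ and $S$. The algorithm has sold all units of the items outside $A$, so
\begin{align}\nonumber
{\rm OPT}\le mz+\sum_{i\in[n]\setminus A}(\pi_i-z)^+c_i\le\sum_{t=1}^m\big(z+(\pi_{\eta_t}-z)^+\big)=\sum_{t=1}^m\max\{z,\pi_{\eta_t}\}.
\end{align}
The claim follows because $z\le z(A_t)$ for every $t$.

\smallskip
{\bf Step 3:} \emph{In every round, $\mathbb{E}[\max\{z(A_t),\pi_{\eta_t}\}\mid A_t]\le KR(S_t)$.}

In Phase 1, the left side is $\pi_j\le K\lambda\pi_j\le KR(S_t)$. In Phase 2, write $A=A_t=S_t$ and $z=z(A)$. Since $q_0(A)z=b\sum_{i\in A}q_i(A)$, the left side equals
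\begin{align}\nonumber
q_0(A)z+\sum_{i\in A}q_i(A)\max\{z,\pi_i\}=\sum_{i\in A}q_i(A)\max\{P,\pi_i+b\}.
\end{align}
It remains to bound each maximum by $Kp_i(A)$. First, $P\le K\le Kp_i(A)$. Next, \eqref{eq:mnl} and \eqref{eq:price} for $\{i\}$ give $e^{\theta_i-\pi_i}=\pi_i-1$, so $q_i(A)\ge q_0(A)(\pi_i-1)$ by \eqref{eq:mnl} and \eqref{eq:solo}. Using $p_i(A)\ge1+q_i(A)$ and $Kq_0(A)\ge b$, we obtain
\begin{align}\nonumber
Kp_i(A)\ge K+b(\pi_i-1)=\pi_i+b+(1-b)(K-\pi_i)+b(K-2)\ge\pi_i+b.
\end{align}
Steps 2 and 3 together give ${\rm OPT}\le K\,\mathbb{E}[R({\rm Alg})]$.

\smallskip
{\bf Step 4:} \emph{The ratio $1-\lambda$ cannot be improved.}

Fix $a\in(0,\lambda)$, and take $n$ identical items with $c_i=1$ and $q_i(\{i\})=a$. Displaying them one at a time earns an expected revenue that tends to $n/(1-a)$ as $m\to\infty$. All items are light, so Algorithm \ref{alg} displays all that remain. When $k\ge2$ remain, each has demand below $1/k$, and hence price below $1+\frac{1}{k-1}$. The last item has price below $K$. Thus the algorithm earns at most $n+K+\ln n$. Letting $m\to\infty$, then $n\to\infty$, and then $a\to\lambda$ shows that the infimum is at most $1-\lambda$.\hfill$\blacksquare$

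\begin{thebibliography}{9}
\bibitem{etesami} S.~R. Etesami, ``Online assortment and market segmentation under Bertrand competition game with set-dependent revenue functions,'' arXiv:2003.07695. A journal version appeared in \emph{SIAM Journal on Discrete Mathematics}, 2022, doi:10.1137/21M1400134. Our numbering and comparisons refer to the arXiv text.
\bibitem{zheng} Z.~Zheng and R.~Srikant, ``Optimal search segmentation mechanisms for online platform markets,'' arXiv:1908.07489, 2019.
\bibitem{golrezaei} N.~Golrezaei, H.~Nazerzadeh, and P.~Rusmevichientong, ``Real-time optimization of personalized assortments,'' \emph{Management Science}, vol.~60, pp.~1532--1551, 2014.
\bibitem{mehta} A.~Mehta, ``Online matching and ad allocation,'' \emph{Foundations and Trends in Theoretical Computer Science}, vol.~8, 2013.
\bibitem{chan} C.~W. Chan and V.~F. Farias, ``Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems,'' \emph{Mathematics of Operations Research}, vol.~34, 2009.
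\bibitem{gong} X.-Y. Gong, V.~Goyal, G.~N. Iyengar, D.~Simchi-Levi, R.~Udwani, and S.~Wang, ``Online assortment optimization with reusable resources,'' \emph{Management Science}, vol.~68, 2022.
\bibitem{samuel} E.~Samuel-Cahn, ``Comparison of threshold stop rules and maximum for independent nonnegative random variables,'' \emph{Annals of Probability}, vol.~12, 1984.
\bibitem{rus} P.~Rusmevichientong, Z.-J.~M. Shen, and D.~B. Shmoys, ``Dynamic assortment optimization with a multinomial logit choice model and capacity constraint,'' \emph{Operations Research}, vol.~58, 2010.
\end{thebibliography}

\end{document}
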